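# Quantum Gradient Descent Without Exponential Growth in the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghiem [arXiv:2412.18309] showed how to block-encode the $T$-th gradient descent iterate of a polynomial in $n$ variables without oracle access to the polynomial. For $K$ monomials of degree at most $d$, each in at most $v$ variables, the depth is $O(\log n\,(K^2dv^2\log\frac1\epsilon)^T)$. Under the same initial condition, we show that $2^{O(d)}\log\frac1\epsilon$ uses of the circuit preparing the initial point suffice, whatever the values of $T$, $K$, $v$ and $n$. The total gate count is $2^{O(d)}\,\mathrm{poly}(K,T,\log n,\log\frac1\epsilon)$. We also prove that $2^{\Omega(d)}\log\frac1\epsilon$ uses are necessary in the worst case. For convex objectives the iteration may run arbitrarily long, and the number of uses grows as $\sqrt T\log\frac T\epsilon$, which is again optimal. The main tool is an estimator of quantum amplitudes that is nearly unbiased for all bounded holomorphic functions at once, at a cost independent of the dimension.

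## I. Introduction

Block encodings and the quantum singular value transformation [1,2] make it cheap to apply one polynomial to quantum data. Iterating a nonlinear map is harder. Each step uses the previous step several times, so a recursive circuit grows exponentially with the number of steps.

Gradient descent is the standard example. The algorithm of Rebentrost et al. [3] is logarithmic in the dimension but exponential in the number $T$ of iterations. Nghiem [4] removed its oracle for the objective and enlarged the class of objectives. The exponential dependence on $T$ remained, and Ref. [4] identifies it as a serious drawback. Related and later algorithms [5–7] also update a block encoding one step at a time.

In this work we avoid the recursion. We produce a coarse, random, *complex* estimate $z$ of the initial point and run gradient descent on $z$ in reversible arithmetic. We then write the result into an amplitude and uncompute. The resulting block is the expectation of the final iterate over $z$. The distribution of $z$ is designed so that its errors cancel in every bounded holomorphic function. Hence $z$ only has to be accurate enough for its complex trajectory to stay bounded, and the target accuracy enters through a single logarithm.

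Section II states the problem and reviews previous work. Section III gives two algorithms, one for generic polynomials (Theorem 1) and one for separable polynomials (Theorem 2). Section IV treats the output state, compares with earlier results and states the lower bounds (Theorem 3). Section V concludes. Appendix A lists the standard tools, and Appendix B proves the lower bounds.

## II. Review of Gradient Descent and Previous Work

Let $\mathscr D=[-\frac12,\frac12]^n$. Let $f$ be a real polynomial whose partial derivatives have degree at most $d\ge1$ and satisfy $|\partial_jf|\le M$ on $\mathscr D$. Gradient descent with step size $\eta$ is
$$
\mathbf x_{t+1}=\Phi(\mathbf x_t),\qquad \Phi(z)=z-\eta\nabla f(z).
$$
We write $\Phi^t$ for the $t$-fold iterate, which is defined on all of $\mathbb C^n$.

The initial point $\mathbf x_0\in\mathscr D$ is given by a circuit $U_0$ on $O(\log n)$ qubits with $\langle\mathbf 0,j|U_0|\mathbf 0\rangle=x_{j,0}$. In particular $\|\mathbf x_0\|_2\le1$. A *call* is one use of controlled $U_0$ or its inverse. The objective is known classically, and there is no other input. The task is to block-encode $\mathrm{diag}(\mathbf x_T)$ with error $\epsilon\le\frac12$.

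Ref. [4] takes $U_0$ of constant depth and gives two algorithms, of depths
$$
O\Big(\log n\,\big(K^2dv^2\log\tfrac1\epsilon\big)^T\Big)
\qquad\text{and}\qquad
O\Big(\log n\,\big(d\log\tfrac1\epsilon\big)^T\Big). \tag{1}
$$
The first is for a sum of $K$ monomials in at most $v$ variables each. The second is for $f=\sum_jF(x_j)$, with $F'$ given or replaced by a polynomial of degree $d$.

We consider three regimes.

* **(A) Bounded iterates.** $\mathbf x_t\in\mathscr D$ for all $t\le T$.
* **(B) Initial condition.** $\|\mathbf x_0\|_\infty+\eta MT\le\frac12$.
* **(C) Convexity.** $\|\nabla f\|_2\le M$ and $0\preceq\nabla^2f\preceq2/\eta$ on $\mathscr D$, and $\|\mathbf x_t\|_\infty\le\frac14$ for all $t\le T$.

The algorithms of Ref. [4] require (A). That paper guarantees (A) by imposing (B) with Euclidean norms on both $\mathbf x_0$ and $\nabla f$, which is more restrictive than our (B). It discusses convex objectives as a way to reduce the cost (1).

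Our bounds use the quantities
$$
\Gamma=(1+d/T)^T\le e^d,\qquad \tau=1+\eta MdT .
$$

## III. A Non-Recursive Framework for Quantum Gradient Descent

### A. Generic case

We first build the estimator. Throughout, $C$ denotes a sufficiently large absolute constant, and $|\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. In Lemmas 1 and 3, $x=\mathbf x_0$ and $I$ is a set of $m$ indices.

The first lemma turns amplitudes into rotation angles. The idea of truncating the Hamming weight comes from simulations of continuous-time queries [8].

**Lemma 1 (Parallel rotations).** *Let $\lambda\ge1$, $\delta\le\frac12$ and $R\ge C\log(\lambda/\delta)$. The state $\bigotimes_{i\in I}|\lambda x_i\rangle^{\otimes R}$ can be prepared to error $\delta$ with $O(\lambda\min\{\lambda,\sqrt m\}R)$ calls and $mR\,\mathrm{polylog}(nR)$ gates per call.*

*Proof.* Label $mR$ qubits by pairs $(i,\ell)\in I\times[R]$, and put
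$$
A=\lambda\sum_{i,\ell}x_i\,|0\rangle\langle1|_{i,\ell},\qquad H=\mathrm i(A^\dagger-A).
$$
Then $\psi(s)=e^{-\mathrm isH}|\mathbf 0\rangle=\bigotimes_i|s\lambda x_i\rangle^{\otimes R}$. Let $\Pi_w$ project onto Hamming weight at most $w$.

We block-encode $A\Pi_w/(\lambda\sqrt{wR})$ as follows. Let the input be a basis state whose set of ones is $S$.

1. Prepare a uniform superposition over $k\in[w]$, and flag a failure unless $k\le|S|\le w$.
2. Write down the label $(i,\ell)$ of the $k$-th element of $S$. Erase $k$ by recomputing that element's rank, and then clear the element.
3. On the label registers, undo $U_0$ and the preparation of the uniform state on $[R]$.

The all-zero ancilla component is $(wR)^{-1/2}\sum_{(i,\ell)\in S}x_i|S\setminus(i,\ell)\rangle$ if $|S|\le w$, and zero otherwise, as required. Scanning the qubits with a counter gives the stated gate count.

It follows that $H_w=\Pi_wH\Pi_w=\mathrm i((A\Pi_w)^\dagger-A\Pi_w)$ has a block encoding with normalization $2\lambda\sqrt{wR}$. It also follows that
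$$
\|\Pi_wH(1-\Pi_w)\|\le\|A\Pi_{w+1}\|\le\lambda\sqrt{(w+1)R}.
$$

For $s\in[0,1]$, the weight of $\psi(s)$ is a sum of independent bits. Its mean is $R\sum_i\sin^2(s\lambda x_i)\le R\min\{\lambda^2,m\}$. With $w=\lceil6R\min\{\lambda^2,m\}\rceil$, the Chernoff bound gives $\|(1-\Pi_w)\psi(s)\|\le2^{-w/2}$. Since
$$
\tfrac{d}{ds}\Pi_w\psi=-\mathrm iH_w\Pi_w\psi-\mathrm i\Pi_wH(1-\Pi_w)\psi,
$$
Duhamel's formula yields
$$
\|\psi(1)-e^{-\mathrm iH_w}|\mathbf 0\rangle\|\le\big(1+\lambda\sqrt{(w+1)R}\big)2^{-w/2}\le\delta/2 .
$$
Simulating $H_w$ to error $\delta/2$ takes $O(\lambda\sqrt{wR}+\log\frac1\delta)$ calls by Fact 1. ∎

Measuring $|\theta\rangle$ in the $X$ basis gives a sign with mean $\sin2\theta$. The next lemma processes such signs. It uses Hoeffding's U-statistics [9] and is in the spirit of Bernoulli factories for analytic functions [10]. Its main error term is proportional to $p^2$, and this is what removes the dimension later.

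**Lemma 2 (One variable).** *Let $L\ge6$ and $N>2L$ be integers, and let $R=40000L$. Given $R$ independent signs with unknown mean $p$, where $|p|\le\frac1{100}$, one can sample a point $\zeta$ with $|\zeta|=\frac12$ in $\mathrm{poly}(N)$ arithmetic operations such that*
$$
|\mathbb E\,g(\zeta)-g(p)|\le C2^{-L}p^2+2^{L+1-N}
$$
*for every holomorphic $g$ bounded by $1$ on the open unit disc.*

*Proof.* Let $s_1,\dots,s_R$ be the signs and $\bar s$ their average. For $1\le k\le L$, let $u_k$ be the average of the products of $k$ distinct signs. Then $\mathbb E_pu_k=p^k$ and $|u_k|\le1$.

Put $\beta=\frac1{50}$, and call the sample *good* if $|\bar s|\le\beta$. We have
$$
\prod_\ell(1+s_\ell t)=(1-t^2)^{R(1-|\bar s|)/2}(1\pm t)^{R|\bar s|}.
$$
For a good sample and $|t|=k/(\beta R)$, this has modulus at most $\exp(\frac{k^2}{2\beta^2R}+k)\le e^{3k/2}$. Cauchy's estimate and $\binom Rk\ge(R/k)^k$ then give
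$$
|u_k|\le(\beta e^{3/2})^k\le10^{-k}.
$$

Discarding bad samples introduces the bias
$$
b_k(p)=\mathbb E_p[u_k1_{\rm bad}]=\mathbb E_0\Big[u_k1_{\rm bad}\prod_\ell(1+ps_\ell)\Big],
$$
which is a polynomial in $p$. Hoeffding's inequality gives $\Pr_0(\text{bad})\le2e^{-8L}$. By Cauchy–Schwarz, for complex $|p|\le\frac1{100}$,
$$
|b_k(p)|\le\sqrt2e^{-4L}(1+|p|^2)^{R/2}\le B:=\sqrt2e^{-2L}.
$$
We correct the first two orders of the bias by setting
$$
v_k=u_k1_{\rm good}+b_k(0)+b_k'(0)s_1 .
$$
Cauchy's estimate and the Schwarz lemma give
$$
|v_k|\le10^{-k}+101B,\qquad |\mathbb E_pv_k-p^k|\le3B(100p)^2. \tag{2}
$$
Since $u_k$ depends only on $\bar s$, the numbers $v_k$ are computable in $\mathrm{poly}(L)$ time.

Output $\zeta=\frac12e^{2\pi\mathrm ij/N}$, for $0\le j<N$, with probability
$$
\frac1N\Big(1+2\sum_{k=1}^L2^kv_k\cos\frac{2\pi kj}N\Big).
$$
These numbers sum to $1$. They are nonnegative because $2\sum_k2^k|v_k|\le\frac12+404\cdot2^LB<1$.

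Conditionally on the signs, the mean of $\zeta^k$ is $v_k$ for $1\le k\le L$ and is zero for $L<k<N-L$. The Taylor coefficients of $g$ have modulus at most $1$. By (2),
$$
|\mathbb E\,g(\zeta)-g(p)|\le3LB(100p)^2+\sum_{k>L}|p|^k+\sum_{k\ge N-L}2^{-k},
$$
which implies the claim. ∎

**Lemma 3 (Holomorphically unbiased estimation).** *Let $\rho,\epsilon\in(0,\frac12]$ and $\Omega=\{z\in\mathbb C^I:\|z-x_I\|_\infty<\rho\}$. There is a circuit with*
$$
Q=O\Big(\frac1\rho\min\Big\{\frac1\rho,\sqrt m\Big\}\log\frac1{\rho\epsilon}\Big) \tag{3}
$$
*calls and $Qm\,\mathrm{polylog}\frac n{\rho\epsilon}$ gates whose measured output specifies a point $z\in\mathbb C^I$ such that*
$$
\Pr(z\notin\Omega)\le\epsilon,\qquad\big|\mathbb E[G(z)1_{z\in\Omega}]-G(x_I)\big|\le\epsilon
$$
*for every holomorphic $G$ bounded by $1$ on $\Omega$.*

*Proof.* Let $\lambda$ be the least power of two that is at least $1/\rho$. Put
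$$
J=7+\log_2\lambda,\quad L=\Big\lceil C\log\frac1{\rho\epsilon}\Big\rceil,\quad R=40000L,\quad N=3L+\lceil\log_2m\rceil .
$$
We use Lemma 1 at the scales $1,2,\dots,2^{J-1}$, and once more at the scale $\lambda$, each time with error $\epsilon/(CJ)$. The costs form a geometric sum bounded by (3). The preparation errors and finite-precision arithmetic change the output distribution by at most $\epsilon/8$ in total variation. So we analyze exact states.

*Locating $x$.* As in Kitaev's phase estimation [11], we refine an estimate $c$, initially zero. Before stage $b=0,\dots,J-1$ we maintain
$$
|x_i-c_i|\le\min\{|x_i|,2^{-b-1}\}\qquad(i\in I). \tag{4}
$$
At stage $b$, rotate the $R$ copies of $|2^bx_i\rangle$ to $|\theta\rangle$, where $\theta=2^b(x_i-c_i)\in[-\frac12,\frac12]$. Measure half of them in the computational basis. Measure the other half in the $X$ basis, and let $\bar s$ be the average of these signs.

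Put $\sigma=\mathrm{sign}\,\bar s$ if the first half contains a one and $|\bar s|\ge0.36$. Otherwise put $\sigma=0$. Add $\sigma2^{-b-2}$ to $c_i$. This gives (4) for the next stage provided that

* $\sigma=0$ when $|\theta|\le\frac18$;
* $\sigma\in\{0,\mathrm{sign}\,\theta\}$ when $\frac18<|\theta|\le\frac14$;
* $\sigma=\mathrm{sign}\,\theta$ when $|\theta|>\frac14$.

The deviation $|\bar s-\sin2\theta|\ge0.1$ has probability at most $2e^{-R/400}$. If $|\theta|\le\frac14$, a failure needs both this deviation and a one in the first half. The latter event is independent of the former and has probability at most $R\theta^2/2$. If $|\theta|>\frac14$, a failure has probability at most $\cos^R\frac14+2e^{-R/400}\le3e^{-R/400}$.

In both cases the failure probability is at most $R\theta^2e^{-R/400}$. By (4), $\theta^2\le4^bx_i^2$. Since $\|x\|_2\le1$, the total failure probability over all $i$ and $b$ is at most $4^JRe^{-R/400}\le\epsilon/8$.

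*Removing the bias.* Condition on a successful final $c$. The copies at scale $\lambda$, rotated by $-\lambda c_i$, give independent signs with means
$$
p_i=\sin\big(2\lambda(x_i-c_i)\big),\qquad |p_i|\le\min\{2^{-7},2\lambda|x_i|\}.
$$
Lemma 2 turns them into independent points $\zeta_i$. Output
$$
z_i=c_i+\frac{\arcsin\zeta_i}{2\lambda}.
$$
The arcsine is holomorphic on the open unit disc. It is bounded there by $\frac\pi2$, because its Taylor coefficients are nonnegative. Since $\frac\pi4+2^{-8}<1$, the map $\zeta\mapsto z$ sends the whole open unit polydisc into $\Omega$. It sends $p$ to $x_I$.

Thus $G(z)$ is a holomorphic function of $\zeta$, bounded by $1$ on the unit polydisc. Replace $\zeta_i$ by $p_i$ one coordinate at a time. Lemma 2 bounds the total change in expectation by
$$
C2^{-L}\sum_ip_i^2+m2^{L+1-N}=O(\lambda^22^{-L})\le\epsilon/8 .
$$
Adding the three sources of error proves both claims. ∎

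It remains to choose $\rho$. We need the following forms of the classical inequalities of Bernstein, Walsh and Markov. We include their proof to fix the constants. For $a\in[0,1]$, put
$$
r(a)=\max\Big\{\frac{\sqrt{1-a^2}}{2d},\frac1{4d^2}\Big\}.
$$

**Lemma 4.** *Let $p$ be a complex polynomial of degree at most $d$ with $|p|\le M$ on $\mathscr D$. Let $x$ be real with $\|x\|_\infty\le a/2$. Write $p(x+h)=\sum_kp_k(h)$ in homogeneous parts.*

1. *If $h\in\mathbb C^n$ and $\|h\|_\infty\le r(a)$, then $|p(x+h)|\le eM$. Consequently $|p_k(h)|\le eM(\|h\|_\infty/r(a))^k$ for all $h\in\mathbb C^n$.*
2. *If $p$ is real, then $|p_1(h)|\le M\|h\|_\infty/r(a)$ for all $h\in\mathbb C^n$.*

*Proof.* Put $\beta=1/d$. The filled ellipse with semi-axes $\cosh\beta$ and $\sinh\beta$ has support function
$$
\sqrt{\cos^2\varphi+\sinh^2\beta}\ge\max\Big\{a|\cos\varphi|+\sqrt{1-a^2}\sinh\beta,\ |\cos\varphi|+\cosh\beta-1\Big\}.
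$$
It therefore contains the disc of radius $2r(a)$ about each $2x_j$. So for $\|h\|_\infty\le r(a)$ we can write $2(x+h)=u\cosh\beta+\mathrm iy\sinh\beta$, with $u,y$ real and $u_j^2+y_j^2\le1$.

The trigonometric polynomial $p(\frac12(u\cos\theta+y\sin\theta))$ has degree at most $d$ and is bounded by $M$ for real $\theta$. Its value at $\theta=\mathrm i\beta$ is $p(x+h)$, which is thus bounded by $e^{d\beta}M=eM$. Cauchy's estimate completes part 1.

For part 2, first let $h$ be real with $\|h\|_\infty=\frac12$. Bernstein's inequality for $p(x\cos\theta+\sqrt{1-a^2}\,h\sin\theta)$ gives $\sqrt{1-a^2}\,|p_1(h)|\le dM$. Markov's inequality on the segments from $x$ to $\pm h$ gives $|p_1(\pm h-x)|\le2d^2M$, and hence $|p_1(h)|\le2d^2M$. Together these say that $\|\nabla p(x)\|_1\le M/r(a)$, which also covers complex $h$. ∎

For each $j$, fix a set $I_j$ of $m$ indices such that $\Phi^T(z)_j$ depends only on $z_{I_j}$. The choice $m=n$ is always possible. Call $\rho$ a *stability radius* if $\|\Phi^t(z)\|_\infty\le1$ for all $t\le T$ whenever $z\in\mathbb C^n$ differs from $\mathbf x_0$ in at most $m$ coordinates and $\|z-\mathbf x_0\|_\infty\le\rho$.

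**Lemma 5 (Stability radius).** *There is a stability radius, depending only on $d,\eta,M,T,m$, with*
$$
\frac1\rho=
\begin{cases}
100d^2(1+4\eta Md^2)^T&\text{in regime (A)},\\[2pt]
100d^2\,\Gamma^{\pi/2}&\text{in regime (B)},\\[2pt]
O\big(d\sqrt\tau\min\{\sqrt m,\tau\}\big)&\text{in regime (C)}.
\end{cases}
$$

*Proof for (A) and (B).* Suppose that $\|\mathbf x_t\|_\infty\le a_t/2$ with $a_t\le1$. Put
$$
\kappa_t=\frac{\eta M}{r(a_t)},\qquad S_t=\prod_{s<t}(1+\kappa_s),\qquad \rho=\frac1{100d^2S_T}. \tag{5}
$$
Let $\Delta_t=\|\Phi^t(z)-\mathbf x_t\|_\infty$, with $\Delta_0\le\rho$. While $\Delta_t\le r(a_t)/2$, Lemma 4 applied to each $\partial_jf$ gives
$$
\Delta_{t+1}\le(1+\kappa_t)\Delta_t+2e\eta M\frac{\Delta_t^2}{r(a_t)^2}\le(1+\kappa_t)(1+24d^2\kappa_t\Delta_t)\Delta_t .
$$
We claim that $\Delta_t\le2\rho S_t$, which is at most $\frac1{50d^2}<r(a_t)/2$. Assume this up to time $t$. Since $\sum_{s\le t}\kappa_sS_s=S_{t+1}-1$,
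$$
\Delta_{t+1}\le\rho S_{t+1}\exp\Big(48d^2\rho\sum_{s\le t}\kappa_sS_s\Big)\le e^{0.48}\rho S_{t+1}<2\rho S_{t+1}.
$$
Hence (5) defines a stability radius.

In regime (A), take $a_t=1$. In regime (B), each step moves each coordinate by at most $\eta M$, so we may take $a_t=1-2\eta M(T-t)\ge0$. Then
$$
\sum_{t<T}\kappa_t\le d\sum_{t<T}\frac{a_{t+1}-a_t}{\sqrt{1-a_t^2}}\le d\int_0^1\frac{da}{\sqrt{1-a^2}}=\frac{\pi d}2 .
$$
The AM–GM and Bernoulli inequalities give $S_T\le(1+\frac{\pi d}{2T})^T\le\Gamma^{\pi/2}$.

*Proof for (C).* Let $\gamma$ be a small absolute constant and put $\omega=\gamma/(d\sqrt\tau)$. Note that $r(\frac34)\ge\frac1{4d}$. Apply Lemma 4 to $\langle\xi,\nabla f\rangle$ for all real unit vectors $\xi$, and separate even and odd orders. For real $u,y$ with $\|u\|_\infty\le\frac38$ and $\|y\|_\infty\le\omega$, we obtain
$$
\begin{aligned}
\mathrm{Re}\,\nabla f(u+\mathrm iy)&=\nabla f(u)+O(Md^2\omega^2),\\
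\mathrm{Im}\,\nabla f(u+\mathrm iy)&=\nabla^2f(u)y+O(Md^3\omega^3),\\
\nabla^2f(u)y&=O(Md\|y\|_\infty).
\end{aligned} \tag{6}
$$
Here $O(\cdot)$ bounds the Euclidean norm, with absolute constants.

Let $z=\mathbf x_0+h+w_0$, where $\|h\|_\infty\le\gamma\omega/\tau$ and $\|w_0\|_2\le\omega/4$. Write $\Phi^t(z)=\mathbf x_t+h+w_t$. We claim that
$$
\|\mathrm{Im}\,w_t\|_2\le\omega/2,\qquad\|\mathrm{Re}\,w_t\|_2\le1/16\qquad(t\le T).
$$
While these bounds hold, (6) applies. With $u'=\mathbf x_t+\mathrm{Re}\,h$ and $u=u'+\mathrm{Re}\,w_t$, it gives
$$
\begin{aligned}
\mathrm{Im}\,w_{t+1}&=(1-\eta\nabla^2f(u))\,\mathrm{Im}\,w_t-\eta\nabla^2f(u)\,\mathrm{Im}\,h+O(\eta Md^3\omega^3),\\
\mathrm{Re}\,w_{t+1}&=\Phi(u)-\Phi(u')-\eta\big(\nabla f(u')-\nabla f(\mathbf x_t)\big)+O(\eta Md^2\omega^2).
\end{aligned}
$$
We have $\|1-\eta\nabla^2f\|\le1$ on $\mathscr D$, so $\Phi$ is nonexpansive there. Over $T$ steps, $\|\mathrm{Im}\,w_t\|_2$ therefore grows by
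$$
O(\tau\|h\|_\infty+\tau d^2\omega^3)=O(\gamma\omega).
$$
Likewise $\|\mathrm{Re}\,w_t\|_2$ grows by $O(\tau\|h\|_\infty+\tau d\omega^2)=O(\gamma)$. For small $\gamma$ this closes the induction, and $\|\Phi^t(z)\|_\infty\le1$.

Taking $w_0=0$ gives the radius $\gamma\omega/\tau$. Taking $h=0$ gives the radius $\omega/(4\sqrt m)$. We use the larger of the two. ∎

Let $C_f$ be the size of a classical circuit that, given $j$, lists $I_j$ and evaluates $\Phi^T(z)_j$ to error $\epsilon/8$ for $z$ within the stability radius. The iterates of such a $z$ stay in the unit polydisc. On the polydisc of radius $2$, one step magnifies rounding errors by a factor at most exponential in $d$ and the input length. Polynomially many bits therefore suffice. Suppressing the bit lengths of $\eta$ and the coefficients, we have the following examples.

* For $K$ monomials, let $I_j$ contain $j$ and all variables occurring in $f$. Then $m\le Kv+1$ and $C_f=\mathrm{poly}(K,d,T,\log n,\log\frac1\epsilon)$.
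* For a chain $f=\sum_jF(x_j,x_{j+1})$, we have $m\le2T+1$ and $C_f=\mathrm{poly}(d,T,\log n,\log\frac1\epsilon)$.

**Algorithm 1 (Quantum gradient descent).** Take $\rho$ from Lemma 5. The input register $|j\rangle$ is used only as a control.

1. Compute the list $I_j$. This costs $O(C_f)$ gates.
2. Run Lemma 3 on $I_j$ with error $\epsilon/4$, deferring all measurements and purifying all random choices. This costs $Q$ calls, with $Q$ as in (3).
3. Reversibly compute an approximation $y$ to $\mathrm{Re}\,\Phi^T(z)_j$, clipped to $[-1,1]$. This costs $O(C_f)$ gates.
4. Rotate a fresh qubit so that its amplitude on $|0\rangle$ is $y$, to error $\epsilon/8$.
5. Undo steps 3, 2 and 1.

**Theorem 1.** *Algorithm 1 is an $\epsilon$-approximate block encoding of $\mathrm{diag}(\mathbf x_T)$. It uses $O(Q)$ calls and $Qm\,\mathrm{polylog}\frac n{\rho\epsilon}+O(C_f)$ other gates, with $Q$ given by (3) and $\rho$ by Lemma 5. In particular,*
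$$
Q=O\Big(\min\big\{d^5\,\Gamma^{\pi},\ d^3\sqrt m\,\Gamma^{\pi/2}\big\}\log\frac1\epsilon\Big)\le2^{O(d)}\log\frac1\epsilon\qquad\text{in regime (B)},
$$
$$
Q=O\Big(\min\big\{md\sqrt\tau,\ d^2\tau^3\big\}\log\frac{d\tau}\epsilon\Big)\qquad\text{in regime (C)}.
$$

*Proof.* Let $W$ be the unitary of steps 1–3 and $Y$ the rotation in step 4. The all-zero ancilla block of $W^\dagger YW$ is diagonal, because $j$ is only a control. Its $j$-th entry is $\mathbb E\,y$, up to error $\epsilon/8$.

The polynomial $G(z)=\Phi^T(z)_j$ is bounded by $1$ on $\Omega$, and its value at the centre of $\Omega$ is the real number $x_{j,T}$. By Lemma 3, the event $z\notin\Omega$ and the bias each contribute at most $\epsilon/4$. The arithmetic contributes at most $\epsilon/8$. So every diagonal entry has error at most $\epsilon$.

The displayed bounds follow by substituting Lemma 5 into (3). In regime (B) we also use $\log\frac1\rho=O(d)$. ∎

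### B. Separable functions

Now let $f=\sum_jF(x_j)$, with $\deg F'\le d$ and $|F'|\le M$ on $[-\frac12,\frac12]$. The coordinates evolve independently. It is therefore enough to impose (A), (B) or (C) on each one-variable problem. Lemma 5 with $n=m=1$ gives a radius $\rho$ such that the $T$-fold iterate $\psi$ of $z\mapsto z-\eta F'(z)$ is bounded by $1$ within distance $\rho$ of every $x_{j,0}$.

In this case the averaging can be done classically in advance. This removes the reversible arithmetic and its workspace.

**Algorithm 2.**

1. Put $\Lambda=\ln(8/\epsilon)$ and $\sigma=\rho/\sqrt{2\Lambda}$. Let $\chi$ be $\mathrm{Re}\,\psi$ clipped to $[-1,1]$. For real $x$, define
$$g(x)=\mathbb E\,\chi\big(x+\sigma(\xi+\mathrm i\xi')\big),$$
where $\xi,\xi'$ are independent standard Gaussians.
2. Let $q$ be the Chebyshev truncation of $g$ of degree $N=\lceil C\rho^{-1}\log\frac1{\rho\epsilon}\rceil$, divided by $1+\epsilon/4$.
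3. Block-encode $X=\mathrm{diag}(\mathbf x_0)$ by Fact 2, and then $q(X)$ by Fact 3.

Steps 1 and 2, and the computation of the rotation angles for step 3, are classical preprocessing. They depend on neither $n$ nor $U_0$, and are not included in the circuit size.

**Theorem 2.** *Algorithm 2 is an $\epsilon$-approximate block encoding of $\mathrm{diag}(\mathbf x_T)$ on $O(\log n)$ qubits. It uses $O(N)$ calls and $O(N\log n)$ other gates, where*
$$
N=O\Big(d^3\,\Gamma^{\pi/2}\log\frac1\epsilon\Big)\ \text{ in regime (B)},\qquad
N=O\Big(d\sqrt\tau\log\frac{d\tau}\epsilon\Big)\ \text{ in regime (C)}.
$$

*Proof.* The Gaussian perturbation is rotation invariant, and its modulus exceeds $\rho$ with probability $e^{-\Lambda}$. Within distance $\rho$ of $x_{j,0}$, the function $\chi=\mathrm{Re}\,\psi$ is harmonic. The mean value property gives
$$
|g(x_{j,0})-x_{j,T}|\le2e^{-\Lambda}=\epsilon/4 .
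$$

The function $g$ is the convolution of a function bounded by $1$ with a Gaussian of variance $\sigma^2$. It therefore extends to an entire function with $|g(u+\mathrm iy)|\le e^{y^2/2\sigma^2}$. This is at most $e^\Lambda$ on the strip $|y|\le\rho$, which contains the Bernstein ellipse of parameter $1+\rho$.

By Fact 4, the truncation error on $[-1,1]$ is at most $2e^\Lambda(1+\rho)^{-N}/\rho\le\epsilon/4$. Hence $|q|\le1$ on $[-1,1]$, and $|q(x_{j,0})-x_{j,T}|\le\epsilon$. Facts 2 and 3 give the cost. ∎

## IV. Discussion

**Initial condition.** Condition (B) bounds the total step length $\eta MT$, but not the number of steps. For small $\eta$ the costs (1) are enormous, while our number of calls stays below $2^{O(d)}\log\frac1\epsilon$. For example, the generic algorithm of Ref. [4] uses $\eta=1/(2MK)$, so (B) allows up to $K$ steps. For fixed $d$ and $T=\Theta(K)$, its depth bound is exponential in $K$, whereas the gate count of Theorem 1 is polynomial. Under (A) alone, the same step size gives the base $1+2d^2/K$ in Lemma 5.

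**Obtaining the quantum state of the solution.** Ref. [4] applies the diagonal block encoding to the uniform superposition. This succeeds with probability $\|\mathbf x_T\|_2^2/n$, which is at most $1/(4n)$ under its Euclidean initial condition. Lemma 3 removes the factor $n$.

**Corollary 1.** *Assume (B) and $\|\nabla f\|_2\le M$ on $\mathscr D$. Then $2^{O(d)}\log\frac1\epsilon$ calls suffice to prepare a state whose all-zero ancilla component is within $\epsilon$ of $\mathbf x_T/3$ in Euclidean norm.*

*Proof.* Let $I$ be the set of variables occurring in $f$, and put
$$
G(z)=\Phi^T(z)-z=-\eta\sum_{t<T}\nabla f(\Phi^t(z)).
$$
This vector depends only on $z_I$ and is supported on $I$. The proof of Lemma 5 shows that $\Delta_t\le r(a_t)$ on $\Omega$. Lemma 4, applied to $\langle\xi,\nabla f\rangle$ for complex unit vectors $\xi$, gives $\|G\|_2\le e\eta MT<2$ on $\Omega$.

Run Lemma 3 coherently. Conditionally on $z$, prepare the subnormalized vector $\mathrm{Re}\,G(z)/2$, clipped to the unit ball, in a fresh register. Then uncompute. The all-zero ancilla component is the expectation of this vector.

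Lemma 3 applies simultaneously to all the functions $\langle\xi,G\rangle/2$. So this expectation is within $O(\epsilon)$ of $(\mathbf x_T-\mathbf x_0)/2$ in Euclidean norm. Take a linear combination with $U_0$, with weights $\frac23$ and $\frac13$, and rescale $\epsilon$. ∎

**Comparison to previous work.** The table lists numbers of calls, up to constant factors.

| Objective | Ref. [4] | Here, regime (B) | Here, regime (C) |
|---|---|---|---|
| $K$ monomials | $(K^2dv^2\log\frac1\epsilon)^T$ | $d^5\Gamma^\pi\log\frac1\epsilon$ | $\min\{Kvd\sqrt\tau,\,d^2\tau^3\}\log\frac{d\tau}\epsilon$ |
| Separable | $(d\log\frac1\epsilon)^T$ | $d^3\Gamma^{\pi/2}\log\frac1\epsilon$ | $d\sqrt\tau\log\frac{d\tau}\epsilon$ |

Theorem 1 also handles chains with $\mathrm{polylog}\,n$ gates. These are not separable and have $\Omega(n)$ monomials, so neither algorithm of Ref. [4] is logarithmic in $n$ for them.

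Three other lines of work are close to ours.

* *Tomography.* Van Apeldoorn, Cornelissen, Gilyén and Nannicini [12] estimate $m$ amplitudes to error $\rho$ in the maximum norm with $\widetilde\Theta(\min\{\rho^{-2},\sqrt m/\rho\})$ calls. Unbiased phase and amplitude estimators appear in Refs. [12,13]. Substituting an ordinary estimate into $\Phi^T$ costs a power of $1/\epsilon$. Lemma 3 has the cost of coarse tomography, up to logarithms, and has bias $\epsilon$ for every bounded holomorphic function.
* *Multivariate signal processing.* Wang et al. [14] block-encode half of any polynomial of degree $D$ in $m$ commuting Hermitian contractions that is bounded by $1$ on the cube. They use $O(mD)$ queries, and the factor $m$ is necessary in their model. The exact iterate $\Phi^T$ can have degree $d^T$. Even a low-degree approximation would leave the factor $m$, which Lemma 3 avoids by using $\|\mathbf x_0\|_2\le1$.
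* *Carleman linearization.* The algorithms of Refs. [15,16] avoid exponential growth in time for dissipative dynamics with weak nonlinearity. Regime (B) needs no dissipation. Regime (C) includes $f=\sum_jx_j^4$, whose gradient has no linear part. The dependence $\sqrt T$ is a nonlinear counterpart of the known square-root speedup for powers of a Hermitian contraction [17].

**Potential improvement.** The next theorem limits further savings for circuits that use $U_0$ as a subroutine, as ours and those of Ref. [4] do. Such a circuit must work for every $U_0$ whose initial point satisfies the relevant condition. All the hard instances have one variable, so they belong to both function classes. Adding unused variables gives instances for any $n$.

**Theorem 3.** *The following numbers of calls are necessary in the worst case.*

1. *In regime (A), for any $\eta>0$ and $\epsilon$ below an absolute constant, a quartic objective with $M=1$ requires $(1+6\eta)^T/6$ calls.*
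2. *In regime (B), for $d\ge3$, $T\ge1$ and $\epsilon\le d^{-C}$, one needs $\Omega\big(d^{-2}\,\Gamma\min\{T,\log\frac1\epsilon\}\big)$ calls.*
3. *In regime (C), for $T\ge C$ and $\epsilon\le1/T$, the objective $x^4/4$ with $\eta=1$ requires $\Omega\big(\sqrt T\min\{T,\log\frac1\epsilon\}\big)$ calls.*

The proof is in Appendix B. Part 1 shows that some condition such as (B) or (C) is needed to avoid exponential growth.

For $T\ge\max\{d,\log\frac1\epsilon\}$ we have $\Gamma\ge2^d$. For such $T$ and $\epsilon\le d^{-C}$, part 2 and Theorem 1 show that the complexity in regime (B) is
$$
2^{\Theta(d)}\log\frac1\epsilon .
$$
For $2^{-T}\le\epsilon\le1/T$, part 3 and Theorem 2 show that the convex example has complexity $\Theta(\sqrt T\log\frac1\epsilon)$.

## V. Conclusion

Under the initial condition of Ref. [4], quantum gradient descent needs only $2^{O(d)}\log\frac1\epsilon$ uses of the initial state preparation, and this form of the bound is optimal. For convex objectives, the optimal dependence on the number of iterations is a square root.

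Three limitations remain. First, the exact exponent of $\Gamma$ is open. It lies between $1$ and $\pi$ in general, and between $1$ and $\pi/2$ for separable objectives. Second, Algorithm 1 spends polynomially many gates and workspace qubits on classical arithmetic, and only Algorithm 2 keeps the logarithmic space reported in Ref. [4]. Third, if the entries of $\mathbf x_0$ are known classically, the circuit of size $C_f$ already computes any chosen entry of $\mathbf x_T$. We claim no speedup for that task. Our algorithms are meant for initial points that are produced by a quantum circuit.

## Appendix A: Preliminaries

A unitary $U$ is an *$\epsilon$-approximate block encoding* of $A$ if $\|\langle\mathbf 0|U|\mathbf 0\rangle-A\|\le\epsilon$, where $|\mathbf 0\rangle$ is the zero state of the ancillas. Gates are arbitrary one- and two-qubit gates. A linear combination of block encodings, with coefficients of total modulus at most $1$, needs one controlled use of each [1].

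**Fact 1 (Hamiltonian simulation [1,2]).** Given an exact block encoding of $H/\alpha$ with $a$ ancillas, where $H$ is Hermitian, one can apply $e^{-\mathrm iH}$ to error $\delta$. This takes $O(\alpha+\log\frac1\delta)$ controlled uses of the encoding and its inverse, and $O(a)$ gates per use.

**Fact 2 (Diagonal encoding [18, Theorem 2]).** An exact block encoding of $\mathrm{diag}(\mathbf x_0)$ needs $O(1)$ calls and $O(\log n)$ further gates and qubits.

**Fact 3 (Polynomial transformation [19]).** Let $X$ be Hermitian with an exact block encoding on $a$ ancillas. Let $q$ have degree $N$ and satisfy $|q|\le1$ on $[-1,1]$. Then $q(X)$ has an exact block encoding with $O(N)$ uses of that encoding and its inverse, $O(aN)$ gates and $O(1)$ further ancillas.

Indeed, Ref. [19] block-encodes $p(V)$ for any unitary $V$ and any polynomial $p$ bounded by $1$ on the unit circle, with $\deg p$ controlled uses of $V$. Apply this to the qubitized walk $V$ of $X$ [2] and to $p(\zeta)=\zeta^Nq(\frac{\zeta+\zeta^{-1}}2)$, and multiply by $V^{-N}$.

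**Fact 4 (Polynomial inequalities [20,21]).**

* A trigonometric polynomial $p$ of degree at most $N$ with $|p|\le1$ on $\mathbb R$ satisfies $|p'|\le N$ on $\mathbb R$ (Bernstein). It also satisfies $|p(\theta)|\le e^{N|\mathrm{Im}\,\theta|}$ on $\mathbb C$.
* A real polynomial $q=\sum_\nu q_\nu x^\nu$ of degree at most $N$ with $|q|\le1$ on $[-1,1]$ satisfies $|q'|\le N^2$ there (A. Markov). Its coefficients satisfy $|q_\nu|\le N^\nu/\nu!$ (V. Markov).
* Let $g$ be holomorphic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho>1$. Its Chebyshev truncation of degree $N$ has error at most $2B\varrho^{-N}/(\varrho-1)$ on $[-1,1]$.

**Fact 5 (Tail bounds).** The average of $R$ independent signs deviates from its mean by at least $t$ with probability at most $2e^{-Rt^2/2}$ (Hoeffding). A sum of independent bits with mean at most $w/6$ reaches $w$ with probability at most $2^{-w}$ (Chernoff).

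## Appendix B: Proof of Theorem 3

We use the polynomial method [22]. Part 1 rests on the known principle that rapid separation of nearby inputs is expensive for a quantum computer; see, for example, Ref. [15]. To obtain the factor $\log\frac1\epsilon$ in parts 2 and 3, we use higher Taylor coefficients.

**Lemma 6.** *Let $\psi(z)=\sum_\nu\psi_\nu z^\nu$ have real coefficients and be bounded by $1$ for $|z|\le\rho$, where $\rho\le1$. Suppose a circuit with $Q$ calls block-encodes $\psi(x_0)$ to error $\epsilon$ whenever $x_0\in[-\rho,\rho]$. If some $\nu\ge1$ satisfies*
$$
|\psi_\nu|(\rho/60)^\nu\ge8\epsilon^{3/4}, \tag{7}
$$
*then $Q\ge\nu|\psi_\nu|^{1/\nu}/6$.*

*Proof.* Let $U_0$ rotate an ancilla through the angle $\theta$, so that $x_0=\cos\theta$. The encoded entry is a trigonometric polynomial of degree at most $Q$, bounded by $1$ for all real $\theta$. Take its real part and average over $\pm\theta$. This gives a real polynomial $q$ in $x_0$ of degree at most $Q$. It satisfies $|q|\le1$ on $[-1,1]$ and $|q-\psi|\le\epsilon$ on $[-\rho,\rho]$.

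Put $\Lambda=\lceil\log_2\frac1\epsilon\rceil$. Cauchy's estimate gives $|\psi_\nu|\le\rho^{-\nu}$, so (7) implies $\nu\le\Lambda$. If $Q\rho\ge\Lambda$, then $Q\ge\nu|\psi_\nu|^{1/\nu}$ and we are done.

Otherwise, V. Markov's inequality gives $|q(z)|\le e^{Q\rho}\le e^\Lambda$ for $|z|\le\rho$. So $h=\psi-q$ is bounded there by $2e^\Lambda$. On $[-\rho/2,\rho/2]$, its Taylor polynomial of degree $3\Lambda$ is bounded by
$$
\epsilon+2e^\Lambda2^{-3\Lambda}\le3\epsilon .
$$
Applying V. Markov's inequality on that interval gives $|h_\nu|(\rho/2)^\nu\le3\epsilon(3\Lambda)^\nu/\nu!$. Therefore
$$
|h_\nu|(\rho/60)^\nu\le3\epsilon\frac{(\Lambda/10)^\nu}{\nu!}\le3\epsilon e^{\Lambda/10}\le4\epsilon^{3/4}.
$$
By (7), $|\psi_\nu|/2\le|q_\nu|\le Q^\nu/\nu!$. The claim follows from $\nu!\ge(\nu/e)^\nu$ and $2e<6$. ∎

We also need a coefficient estimate. For $b>0$ and $0\le s\le t$, the coefficient of $y^{2s+1}$ in the $t$-fold iterate of $y+by^3$ is at least
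$$
\binom ts\,b^s\,(1\cdot3\cdots(2s-1))\ge(bt/e)^s. \tag{8}
$$
To see this, note that each substitution turns $y^j$ into $y^j+jby^{j+2}$ plus terms with nonnegative coefficients. Then choose the $s$ substitutions at which the exponent increases.

For odd $k\ge3$, define $f_k$ by $f_k(0)=0$ and
$$
f_k'(x)=-\sin(k\arcsin2x).
$$
Up to sign, $f_k'$ is the Chebyshev polynomial of degree $k$ in $2x$, so $M=1$. Put $\psi=\Phi^T$, $\mu=1+2k\eta$ and $S=\mu^T$. The origin is a fixed point and $\psi_1=S$.

Apply (5) to the zero trajectory, with $a_t=0$ and $d=k$. It shows that all iterates have modulus at most $\frac1{50}$ when
$$
|z|\le\rho:=\frac1{100k^2S}.
$$

*Part 1.* Take $k=3$. Every $x_0\in[-\rho,\rho]$ satisfies (A). Since $\psi_1\rho=\frac1{900}$, condition (7) holds with $\nu=1$ when $\epsilon$ is below an absolute constant. Lemma 6 gives $Q\ge(1+6\eta)^T/6$.

*Part 2.* Let $k$ be the largest odd integer at most $d$, and put $\eta=\frac{k-1}{2kT}$. Every $x_0\in[-\rho,\rho]$ satisfies (B). Also $\mu=1+\frac{k-1}T$, so $S\ge\Gamma/e^2$.

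The polynomial $\psi(\mathrm iy)/\mathrm i$ is the $T$-fold iterate of
$$
y+\eta\sinh(k\,\mathrm{arsinh}\,2y)=\mu y+by^3+\cdots,\qquad b=\tfrac43\eta k(k^2-1).
$$
All the coefficients of this map are nonnegative, so discarding terms can only decrease the coefficients of its iterate.

Put $t=\lceil T/d\rceil$. Then $bt\ge1$ and $\mu^t\le ed$. Keep only $\mu y$ in the first $T-t$ steps, and only $y+by^3$ in the last $t$ steps. By (8), every odd $\nu\le2t+1$ satisfies
$$
|\psi_\nu|\ge\Big(\frac S{e^2d}\Big)^\nu,\qquad|\psi_\nu|(\rho/60)^\nu\ge(6000e^2d^3)^{-\nu}.
$$
Choose the largest odd $\nu\le2t+1$ for which the last expression is at least $\sqrt\epsilon$. For $\epsilon\le d^{-C}$ such a $\nu$ exists and satisfies (7). Moreover $\nu=\Omega(d^{-1}\min\{T,\log\frac1\epsilon\})$. Lemma 6 gives $Q\ge\nu S/(6e^2d)$, which is the claimed bound.

*Part 3.* Now $\Phi(z)=z-z^3$ and $\psi=\Phi^T$. Take $\rho=1/(4\sqrt T)$. For $|z|\le\rho$, induction gives
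$$
|\Phi^t(z)|\le\rho+T(2\rho)^3<2\rho\qquad(t\le T).
$$
Real iterates decrease in modulus, so every $x_0\in[-\rho,\rho]$ satisfies (C).

The polynomial $\psi(\mathrm iy)/\mathrm i$ is the $T$-fold iterate of $y+y^3$. By (8), every odd $\nu\le2T+1$ satisfies
$$
|\psi_\nu|\ge(T/e)^{(\nu-1)/2},\qquad|\psi_\nu|(\rho/60)^\nu\ge T^{-1/2}400^{-\nu}\ge\sqrt\epsilon\,400^{-\nu}.
$$
Choose the largest odd $\nu\le2T+1$ with $400^{-\nu}\ge8\epsilon^{1/4}$. It exists because $\epsilon\le1/T\le1/C$. Then (7) holds and $\nu=\Omega(\min\{T,\log\frac1\epsilon\})$. In particular $\nu=\Omega(\log T)$, so $|\psi_\nu|^{1/\nu}=\Omega(\sqrt T)$. Lemma 6 completes the proof. ∎
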